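# Exponential amplification of bias under covariate shift by flattening the importance weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under covariate shift, the log-likelihood is often weighted by a power $r^\lambda$ of the density ratio, as a compromise between the unweighted and the fully weighted fit. We determine what this compromise can guarantee in linear regression with $m$ regressors, a known ratio, and large samples. Suppose that the root mean squared error of the unweighted fit is within a factor $a>1$ of the best in the model, for every regression function. For each $0<\lambda<1$, the worst value of the corresponding factor for $r^\lambda$, over all regressors and covariate distributions, lies between $2\{(a-1)/2\}^m$ and $2\{(a+1)/2\}^m$. It is exponential in $m$ however close $a$ is to one. For $\lambda=1/2$ and fixed $a$, its exact order is $\Gamma(a)^m$, where $\Gamma(a)$ is given by the conformal map of an ellipse. The same bounds hold for the inflation of standard errors under correct specification, with the fully weighted fit as the benchmark. Among all weights $g(r)$ with $g(t)$ and $t/g(t)$ nondecreasing, we characterize those that admit a bound free of $m$. Arithmetic and harmonic means of $1$ and $r$ keep the factor $a$, and clipping at most doubles it.

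*Keywords:* Covariate shift; Importance sampling; Misspecification; Numerical range; Oblique projection; Toeplitz matrix; Weighted least squares.

## 1 Introduction

Let a response be generated by $y=f(x)+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ and $\sigma$ is known. The covariate has density $q_0$ in the sample and density $q_1$ in the population where predictions are evaluated. Discrete covariates are allowed. By a *weight* we mean a positive function with bounded logarithm. We assume that $r=q_1/q_0$ is a known weight, but we do not fix its bounds in advance.

The working model is $f(x)=\phi(x)'\theta$, where $\phi=(\phi_1,\ldots,\phi_m)'$ spans an $m$-dimensional proper subspace $\mathcal M$ of $L_2(q_0)$. We call $(q_0,q_1,\mathcal M)$ a *problem*. Maximizing the log-likelihood with weight $w$ is weighted least squares. For $f\in L_2(q_0)$, the fitted function converges to the minimizer $f_w$ of $\int (f-h)^2wq_0$ over $h\in\mathcal M$.

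Shimodaira (1998) showed that $w=r$ is asymptotically optimal under misspecification, and that $w=1$ is optimal under correct specification. To trade bias against variance he joined the two by

$$w=r^\lambda,\qquad 0\le\lambda\le1, \tag{1.1}$$

and selected $\lambda$ by an information criterion. We ask how far guarantees for the two ends of this path extend to its interior.

Bias is measured by

$$\alpha(w):=\sup_{f\notin\mathcal M}\frac{\|f-f_w\|_{L_2(q_1)}}{\|f-f_r\|_{L_2(q_1)}}. \tag{1.2}$$

Thus $\alpha(w)^2$ is the largest ratio between the limiting Kullback-Leibler divergence of the fit and the least divergence available in the model. For the variance, let $\sigma^2V_w$ be the asymptotic covariance matrix of the estimate when $f\in\mathcal M$, and put

$$\beta(w):=\max_{c\ne0}\left(\frac{c'V_wc}{c'V_1c}\right)^{1/2}. \tag{1.3}$$

This is the largest inflation of a standard error. Both factors are at least one, and $\alpha(r)=\beta(1)=1$. A compromise might be expected to satisfy $\alpha(w)\le\alpha(1)$ and $\beta(w)\le\beta(r)$.

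We treat (1.1) together with its competitors. A function $g:(0,\infty)\to(0,\infty)$ is a *flattening* if $g(t)$ and $t/g(t)$ are both nondecreasing. It is *fractional* if these two functions both tend to infinity as $t\to\infty$, or both tend to zero as $t\to0$. The powers $t^\lambda$ with $0<\lambda<1$ are fractional, and so is $\log(1+t)$. The clipping function $\min(t,c)$ is not. For $a>1$ define

$$F^\alpha_g(m,a):=\sup\{\alpha(g(r)):\alpha(1)\le a\},\qquad F^\beta_g(m,a):=\sup\{\beta(g(r)):\beta(r)\le a\},$$

where the suprema run over all problems of dimension $m$. A statement about $F_g$ will mean the statement for both quantities.

The expected inequalities hold when $m=1$. In general, however, every fractional flattening satisfies

$$2\Big(\frac{a-1}{2}\Big)^m\le F_g(m,a)\le2\Big(\frac{a+1}{2}\Big)^m. \tag{1.4}$$

It also satisfies a lower bound of order $\Gamma(a)^m$, with an explicit $\Gamma(a)>1$ for every $a>1$. This order is exact for the square root. For every flattening that is not fractional, $F_g(m,a)$ is bounded in $m$. Hence no growth between bounded and exponential occurs.

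The family (1.1) remains in wide use. Sugiyama et al. (2007) select $\lambda$ by cross-validation, and Zhang et al. (2026) average over it in fixed dimension. The closest justifications of the trade-off that we know concern simpler situations. Korba & Portier (2022) show that a fractional power reduces the variance of the weights themselves, and Holstege et al. (2024) work out the trade-off in a regression with two subpopulations. Ge et al. (2024) give finite-sample and minimax results for the two ends of the path. Alternative weights include clipping (Ionides, 2008; Ma et al., 2023), the relative density ratio (Yamada et al., 2013), and power means (Kimura & Hino, 2022).

Weighted projections have also been studied in their own right. Efficiency bounds of Kantorovich type depend on the spread of the weights (Bloomfield & Watson, 1975). The bounds of Stewart (1989) and O'Leary (1990) hold for all weights but depend on the design matrix. Neither kind is uniform over the problems considered here. We know of no earlier bound for a flattened fit in terms of the performance of an endpoint, nor of an example of exponential amplification.

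Section 2 gives an explicit example, and Section 3 reduces bias and variance to one question about projections. Section 4 proves the part of the usual trade-off that is valid. The exponential bounds are stated in Section 5, the exact rate in Section 6, and the bounds free of dimension in Section 7. Section 8 discusses the scope of the results. Proofs are collected in the appendix.

## 2 A regression example

Let $x$ range over $\{1,\ldots,3m+3\}$, with $q_0(x)\propto4^{-x}$ and $q_1(x)\propto4^x$. The regressor $\phi_j$ takes the values

$$2,\ \sqrt{17},\ -2,\ 2,\ -\sqrt{17},\ -2$$

at $x=3j-2,\ldots,3j+3$, and vanishes elsewhere. Only neighbouring regressors overlap, and

$$\sum_x\rho^x\phi_j(x)\phi_{j+1}(x)=\rho^{3j+2}\,(4\rho-17+4/\rho). \tag{2.1}$$

This is zero at $\rho=4$ and at $\rho=1/4$. The regressors are therefore orthogonal under both densities, and at either end of (1.1) each limiting coefficient depends on only six values of $f$.

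Now take $\lambda=1/2$, so that $wq_0$ is uniform, and let $f$ be the indicator of $x=1$. With $\theta_0=\theta_{m+1}=0$, the normal equations are

$$50\theta_j-9\theta_{j-1}-9\theta_{j+1}=2\delta_{j1},\qquad j=1,\ldots,m. \tag{2.2}$$

The Neumann series shows that the solution is nonnegative. Hence $\theta_1\ge1/25$ and $\theta_j\ge(9/50)\theta_{j-1}$. The error at $x=3m+3$ is $2\theta_m$, while the best fit is at least as good as the zero function. The ratio in (1.2) is therefore at least $8^{m+1}\theta_m>1.44^m$.

The mechanism is that the intermediate weight couples the coefficients. A local error is passed along the chain, and it decays too slowly to offset the growth of $q_1$. Such behaviour is familiar for nonsymmetric Toeplitz matrices (Reichel & Trefethen, 1992). The calculation is completed in the appendix, where we obtain, for every $m$,

$$\alpha(1)=\beta(r)<23,\qquad \alpha(r^{1/2})=\beta(r^{1/2})>1.44^m. \tag{2.3}$$

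Both endpoints are within a fixed factor of optimal in both senses. The midpoint is exponentially worse in both.

## 3 Bias and variance as norms of projections

A *triple* $(\mu,\mathcal M,s)$ consists of a finite measure $\mu$, an $m$-dimensional proper subspace $\mathcal M\subset L_2(\mu)$ with basis $\phi$, and a weight $s$. For a weight $v$, let $P_v$ be the projection onto $\mathcal M$ that is orthogonal in $L_2(v\mu)$:

$$P_vf=\phi'Q(v)^{-1}\int v\phi f\,d\mu,\qquad Q(v):=\int v\phi\phi'\,d\mu. \tag{3.1}$$

Let $N(v)$ be the operator norm of $P_v$ on $L_2(\mu)$. It is unchanged when $v$ or $\mu$ is multiplied by a constant. For a flattening $g$, put $\tilde g(t)=t\,g(1/t)$. This is again a flattening, and it is fractional exactly when $g$ is.

**Lemma 1** *With $(\mu,s)=(q_0,r)$ we have $\beta(g(r))=N(g(s))$. With $(\mu,s)=(q_1,1/r)$ we have $\alpha(g(r))=N(\tilde g(s))$. Moreover,*

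$$F_g^\beta(m,a)=\sup\{N(g(s)):N(s)\le a\},\qquad F_g^\alpha=F^\beta_{\tilde g}, \tag{3.2}$$

*where the supremum is over all triples of dimension $m$.*

Each class of flattenings in Sections 5–7 is closed under $g\mapsto\tilde g$. It will therefore be enough to study the supremum in (3.2).

The monotonicity of $g(t)$ and $t/g(t)$ enters through a matrix form of Chebyshev's association inequality. Its proof is the usual covariance identity for a determinantal point process.

**Lemma 2** *Let $v$ be a weight, and let $\xi$ and $\eta$ be bounded and nondecreasing functions of $s$. Then*

$$C_v(\xi,\eta):=\operatorname{tr}\{Q(v)^{-1}Q(v\xi\eta)\}-\operatorname{tr}\{Q(v)^{-1}Q(v\xi)Q(v)^{-1}Q(v\eta)\}\ge0.$$

## 4 The variance term of the expected loss

In this section the model is correctly specified and $\mu=q_0$, so that $V_w=Q(w)^{-1}Q(w^2)Q(w)^{-1}$. Put

$$\mathrm{var}(w):=\operatorname{tr}\{Q(r)V_w\},\qquad \mathrm{df}(w):=\operatorname{tr}\{Q(w)^{-1}Q(rw)\}.$$

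For sample size $n$, the $1/n$ term in Shimodaira's expansion of the expected loss is $\mathrm{var}(w)/2n$. The quantity $\mathrm{df}(w)$ is the effective dimension in his information criterion, which equals $m$ when there is no shift.

**Theorem 1** *For every flattening $g$,*

$$\mathrm{var}(g(r))\le\mathrm{df}(g(r))\le\mathrm{df}(r)=\mathrm{var}(r).$$

*Furthermore, $\mathrm{df}(r^\lambda)$ is nondecreasing in $\lambda$.*

Thus flattening never increases the asymptotic prediction variance averaged over $q_1$. The last assertion confirms, for the population quantity under correct specification, a trend seen in Shimodaira's numerical example. By (2.3), the corresponding statements fail for individual standard errors and for the bias.

## 5 Worst-case amplification

The amplification is limited by the dimension, whatever the spread of the density ratio.

**Theorem 2** *For every flattening $g$, every $m\ge1$ and every $a>1$,*

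$$F_g(m,a)\le2\Big(\frac{a+1}{2}\Big)^m.$$

*In addition, $F_g(1,a)\le a$.*

For the lower bounds we place the values of $s$ on widely separated levels. Limits of this kind underlie the layered least squares of Vavasis & Ye (1996). Here they let us prescribe the two weighted projections through a pair of triangular matrices.

**Lemma 3** *Let $g$ be fractional. Let $T$ and $U$ be real lower triangular $m\times m$ matrices, where $U$ has zero diagonal, and put*

$$\mathsf P(T,U):=\begin{pmatrix}I\\T\end{pmatrix}(I+UT)^{-1}\begin{pmatrix}I&U\end{pmatrix}.$$

*There is a sequence of triples on $2m$ points along which*

$$N(s)\to\|\mathsf P(T,U)\|,\qquad N(g(s))\to(1+\|T\|^2)^{1/2}.$$

*For $g(t)=t^\lambda$, one sequence serves all $0<\lambda<1$, and the convergence is uniform on compact subsets of $(0,1)$.*

It remains to make $\|T\|$ large subject to $\|\mathsf P(T,U)\|\le a$. This leads to the constant

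$$\Gamma(a):=\prod_{j=1}^\infty\coth^4\left\{\frac{(2j-1)\pi^2}{4\operatorname{arcosh}a}\right\}>1. \tag{5.1}$$

**Theorem 3** *For every fractional flattening $g$, every $m\ge1$ and every $a>1$,*

$$F_g(m,a)\ge\max\left\{2\Big(\frac{a-1}{2}\Big)^m,\ \Big(\frac{a-1}{a+1}\Big)^{1/2}\Gamma(a)^m\right\}. \tag{5.2}$$

*For the powers $t^\lambda$ and any $0<\varepsilon<1/2$, a single problem comes within $\varepsilon$ of this lower bound, or exceeds it, for all $\lambda\in[\varepsilon,1-\varepsilon]$.*

Theorems 2 and 3 give (1.4). In particular, for fixed $m$ and any fractional $g$,

$$F_g(m,a)\sim a^m/2^{m-1}\qquad(a\to\infty).$$

With two regressors, a factor $a$ can already become about $a^2/2$. The second bound in (5.2) covers the opposite regime. Even if ignoring the shift costs at most one percent for every $f$, a partial correction can cost a factor exponential in $m$.

## 6 The exact rate for the square root

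The constant (5.1) has a geometrical meaning. Consider the ellipse with foci $0$ and $1$,

$$\Omega_a:=\{\zeta\in\mathbb C:|\zeta|+|1-\zeta|<a\}.$$

Its closure contains the numerical range of $P_s$ whenever $N(s)\le a$. Let $\Phi$ map $\Omega_a$ conformally onto the unit disc, with $\Phi(0)=0$ and $\Phi'(0)>0$. By symmetry, $\Phi$ is real and increasing on the real axis. The following evaluation is classical, and we include a short proof.

**Lemma 4** $\ \Phi(1)=1/\Gamma(a)$.

Thus $\log\Gamma(a)$ is the Green function of the ellipse evaluated between its foci. The same map yields a matching upper bound.

**Theorem 4** *For $g(t)=t^{1/2}$, every $m\ge1$ and every $a>1$,*

$$\Big(\frac{a-1}{a+1}\Big)^{1/2}\Gamma(a)^m\le F_g(m,a)\le\frac{10a}{a-1}\,\Gamma(a)^m.$$

Consequently $\Gamma(a)$ is the largest base for which an exponential lower bound holds for all fractional flattenings. Some values are shown in Table 1.

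Table 1: The exact base for $\lambda=1/2$, and the base of the upper bound for all flattenings.

| $a$ | 1.1 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\Gamma(a)$ | 1.0001 | 1.049 | 1.208 | 1.631 | 2.576 | 5.038 |
| $(a+1)/2$ | 1.05 | 1.25 | 1.5 | 2 | 3 | 5.5 |

The upper bound uses two known tools. One is the estimation of a matrix inverse through a Blaschke product vanishing on the spectrum; see Nikolski (2006). The other is the theorem of Crouzeix & Palencia (2017). If $A$ is a square matrix and $h$ is analytic near its numerical range $W(A)=\{z^*Az:\|z\|=1\}$, then

$$\|h(A)\|\le(1+\sqrt2)\max_{W(A)}|h|. \tag{6.1}$$

## 7 Weights with bounds free of dimension

The converse of Theorem 3 also holds.

**Theorem 5** *Let $a>1$ and $0<\lambda<1$.*

*(i) For the arithmetic mean $g(t)=1-\lambda+\lambda t$ and the harmonic mean $g(t)=(1-\lambda+\lambda/t)^{-1}$, we have $F_g(m,a)\le a$ for all $m$.*

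*(ii) For $g(t)=\min(t,c)$ with $c>0$, we have $F_g(m,a)\le2a$ for all $m$.*

*(iii) A flattening satisfies $\sup_mF_g(m,a)<\infty$ if and only if it is not fractional.*

The harmonic mean is the relative density ratio of Yamada et al. (2013). More generally, the power mean $(1-\lambda+\lambda t^p)^{1/p}$ is a flattening that is not fractional for any $p\ne0$. Its limit at $p=0$ is $t^\lambda$. The geometric mean (1.1) is therefore the only power mean of $1$ and $r$ whose worst case is unbounded in the dimension.

## 8 Concluding remarks

Our results describe worst cases, and these require strong shifts. Comparing the norms of $L_2(\mu)$ and $L_2(v\mu)$ gives $N(v)^2\le\sup v/\inf v$. Exponential amplification thus needs the range of $\log r$ to grow at least linearly in $m$. The example of Section 2 has linear growth, whereas the constants in Theorem 3 are approached as the range tends to infinity. That example also controls both endpoints, while Theorem 3 constrains only the endpoint appearing in the definition of $F_g$.

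A criterion that searches over $\lambda\in[0,1]$ can return to an endpoint, so we do not claim that the selected fit is worse than both. The results show that the interior of the path need not be a compromise. They apply directly to a fixed exponent such as $1/2$.

For $\lambda\ne1/2$ and fixed $a$, we have not determined the exact base of the exponential. The lower and upper limits of $F_g(m,a)^{1/m}$ lie between $\Gamma(a)$ and $(a+1)/2$. The proof of Theorem 4 uses the square root only to locate the eigenvalues of the matrix (A.2) below.

## A Appendix

Unmarked norms and inner products of functions refer to $L_2(\mu)$, and the subscript $v$ refers to $L_2(v\mu)$. Matrix norms are spectral. The $m\times m$ matrix $S$ has ones immediately below the diagonal and zeros elsewhere. We use the identity $\|P\|=\|I-P\|$, which holds for every bounded idempotent $P\ne0,I$ on a Hilbert space (see Szyld, 2006).

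**Proof of Lemma 1.** From (3.1),

$$N(v)^2=\big\|Q(1)^{1/2}Q(v)^{-1}Q(v^2)Q(v)^{-1}Q(1)^{1/2}\big\|. \tag{A.1}$$

For $\mu=q_0$ this is $\beta(v)^2$, because $V_1=Q(1)^{-1}$. For $\mu=q_1$ we have $f_w=P_{w/r}f$, and the denominator of (1.2) is the distance from $f$ to $\mathcal M$. Since $I-P_{w/r}$ annihilates $\mathcal M$, it follows that $\alpha(w)=\|I-P_{w/r}\|=N(w/r)$. Also, $g(r)/r=\tilde g(1/r)$.

Conversely, take any triple and scale $\mu$ so that $\int d\mu<1$ and $\int s\,d\mu<1$. Add an atom at which $\phi=0$, choosing its mass and its value of $s$ to make both integrals one. By (A.1) this leaves $N(s)$ and $N(g(s))$ unchanged. The pair $(\mu,s\mu)$ can now serve either as $(q_0,q_1)$ or as $(q_1,q_0)$, which proves (3.2). ∎

**Proof of (2.3).** The reflection $x\mapsto3m+4-x$ exchanges $q_0$ and $q_1$, and sends $\phi_j$ to $-\phi_{m+1-j}$. Lemma 1 then gives both equalities. Only $\beta(r)<23$ remains to be shown.

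Put $G_\rho=\sum_x\rho^x\phi(x)\phi(x)'$ and $D_\rho=\operatorname{diag}(\rho^{(6j+1)/4})$. Then

$$G_\rho=D_\rho\{d(\rho)I+e(\rho)(S+S')\}D_\rho,$$

where $e(\rho)=4\rho-17+4/\rho$ and

$$d(\rho)=4(\rho^{5/2}+\rho^{-5/2})+17(\rho^{3/2}+\rho^{-3/2})+4(\rho^{1/2}+\rho^{-1/2}).$$

Up to constants that cancel in (A.1), the matrices $Q(1)$, $Q(r)$, $Q(r^2)$ are $G_{1/4}$, $G_4$, $G_{64}$. The first two are diagonal, and $D_{1/4}D_4^{-2}D_{64}=I$. Hence

$$\beta(r)^2\le\frac{d(64)+2e(64)}{d(4)}<\frac{139809+479}{276.25}<23^2.\qquad∎$$

**Proof of Lemma 2.** The traces do not depend on the basis, so take $Q(v)=I$. The kernel $K(x,z)=\phi(x)'\phi(z)$ satisfies $\int K(x,z)^2v(z)\,d\mu(z)=K(x,x)$. Expanding the product below gives

$$C_v(\xi,\eta)=\frac12\iint K(x,z)^2\{\xi(x)-\xi(z)\}\{\eta(x)-\eta(z)\}v(x)v(z)\,d\mu(x)\,d\mu(z).$$

The integrand is nonnegative. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $s=r$. For $w=g(r)$ we have

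$$\mathrm{df}(w)-\mathrm{var}(w)=C_w(r/w,w)\ge0,$$

with equality for $w=r$. If $w_t=we^{t\eta}$, differentiation gives $d\,\mathrm{df}(w_t)/dt=C_{w_t}(r,\eta)$. Taking $\eta=\log(r/w)$ yields $\mathrm{df}(w)\le\mathrm{df}(r)$. Taking $w=1$ and $\eta=\log r$ yields the monotonicity in $\lambda$. ∎

**Proof of Theorem 2.** Suppose $N(s)\le a$ and write $v=g(s)$. Let $\Pi$ be the orthogonal projection of $L_2(\mu)$ onto $v\mathcal M$. The normal equations say that $\Pi P_v=\Pi$. Let $A$ be the restriction of $\Pi P_s$ to $v\mathcal M$. In the basis $v\phi$ its matrix is

$$Q(v^2)^{-1}Q(v)Q(s)^{-1}Q(sv). \tag{A.2}$$

Put $\xi=\log v$, $\eta=\log(s/v)$ and $\ell(t,u)=\log\det Q(e^{t\xi+u\eta})$. By Lemma 2, $\partial_t\partial_u\ell=C_{e^{t\xi+u\eta}}(\xi,\eta)\ge0$. Therefore

$$\log\det A=\ell(2,1)-\ell(1,1)-\ell(2,0)+\ell(1,0)\ge0. \tag{A.3}$$

Take a singular value decomposition

$$P_sf=\sum_{i=1}^m\sigma_i\langle f,d_i\rangle e_i,\qquad 0<\sigma_i\le a. \tag{A.4}$$

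The $e_i$ form an orthonormal basis of $\mathcal M$, and $P_se_j=e_j$ gives $\langle e_j,d_i\rangle=\delta_{ij}/\sigma_i$. Thus the spaces $\operatorname{span}\{e_i,d_i\}$ are mutually orthogonal. On the $i$th space, the operator $f\mapsto\sigma_i(\langle f,e_i\rangle e_i+\langle f,d_i\rangle d_i)$ has norm $\sigma_i+1$.

In an orthonormal basis of $v\mathcal M$, let $X$ and $Y$ be the square matrices with columns $\sigma_i^{1/2}\Pi e_i$ and $\sigma_i^{1/2}\Pi d_i$. Then

$$A=XY',\qquad XX'+YY'\le(a+1)I.$$

Let $h_1\le\cdots\le h_m$ be the eigenvalues of $XX'$. By (A.3),

$$1\le\det(XX')\det(YY')\le\prod_ih_i(a+1-h_i)\le h_1(a+1)\Big(\frac{a+1}2\Big)^{2m-2}.$$

Every $e\in\mathcal M$ can be written as $\sum c_i\sigma_i^{1/2}e_i$, and then $\|\Pi e\|^2=\|Xc\|^2\ge h_1\|e\|^2/a$. Taking $e=P_vf$ gives

$$N(v)^2\le\frac a{h_1}\le a(a+1)\Big(\frac{a+1}2\Big)^{2m-2}\le4\Big(\frac{a+1}2\Big)^{2m}.$$

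When $m=1$ we have $YY'\le a$, so $h_1\ge1/a$ and $N(v)\le a$. ∎

**Proof of Lemma 3.** Since $g$ is fractional, we can choose $s_1>\cdots>s_{2m}$ so that all the ratios

$$\frac{g(s_{i+1})}{g(s_i)},\qquad \frac{s_{i+1}/g(s_{i+1})}{s_i/g(s_i)} \tag{A.5}$$

are as small as we wish. If $g(t)$ and $t/g(t)$ vanish at zero, choose the points successively starting from $s_1$. If they diverge at infinity, start from $s_{2m}$. Let these ratios tend to zero; their product $s_{i+1}/s_i$ then does so too.

Let $\mu$ be counting measure on $\{1,\ldots,2m\}$, with $s(i)=s_i$. Define $\phi_k(2j-1)=\delta_{jk}$ and $\phi_k(2j)=Z_{jk}$, where

$$Z_{jk}=\begin{cases}T_{jk},&j\ge k,\\ U_{kj}\,s_{2k-1}/s_{2j},&j<k.\end{cases}$$

For a weight $v$, put $(Z_v)_{jk}=Z_{jk}v(2j)/v(2k-1)$. With the odd points listed first, (3.1) becomes

$$P_v=\begin{pmatrix}I\\Z\end{pmatrix}(I+Z_v'Z)^{-1}\begin{pmatrix}I&Z_v'\end{pmatrix}.$$

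We have $2j>2k-1$ for $j\ge k$, and $2j<2k-1$ for $j<k$. Hence $Z\to T$ and $Z_s'\to U$. Also $Z_{g(s)}\to0$, by the first ratio in (A.5) for $j\ge k$ and by the second for $j<k$. The matrix $I+UT$ is triangular with unit diagonal, so it is invertible. Consequently

$$P_s\to\mathsf P(T,U),\qquad P_{g(s)}\to\begin{pmatrix}I&0\\T&0\end{pmatrix}.$$

For the powers, take $s_i=\Lambda^{-i}$ with $\Lambda\to\infty$. The ratios (A.5) are then $\Lambda^{-\lambda}$ and $\Lambda^{\lambda-1}$, which gives the uniformity. ∎

**Proof of Theorem 3.** For each of the two bounds in (5.2), we construct $T$ and $U$ such that $\|\mathsf P(T,U)\|\le a$ and $\|T\|$ is at least that bound. This is enough. Indeed, we may carry out the construction with $a'<a$, apply Lemma 3, and let $a'\uparrow a$, since both bounds are continuous in $a$. The last assertion of the theorem follows from the uniformity in Lemma 3.

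*The first bound.* For $m=1$ take $T=(a^2-1)^{1/2}$ and $U=0$. For $m\ge2$ put

$$\gamma=\frac{a-1}2,\qquad b=\{\gamma(1+\gamma)\}^{1/2},\qquad c=\Big(\frac a{1+\gamma}\Big)^{1/2},$$

and define

$$B=b\operatorname{diag}(c,1,\ldots,1,\sqrt2),\qquad U=\frac\gamma bS,\qquad T=B(I-UB)^{-1}.$$

Then $(I+UT)^{-1}=I-UB$. Also $I+UU'=D^2$, where $D=\operatorname{diag}(1,c,\ldots,c)$. Thus $\|\mathsf P(T,U)\|^2$ is the maximum over unit vectors $z$ of

$$\|(I-UB)Dz\|^2+\|BDz\|^2=z_1^2+c^2\sum_{j=2}^m(z_j-\gamma z_{j-1})^2+a\gamma\sum_{j=1}^{m-1}z_j^2+2a\gamma z_m^2.$$

The Cauchy-Schwarz inequality gives $c^2(z_j-\gamma z_{j-1})^2\le a(z_j^2+\gamma z_{j-1}^2)$. After this substitution, each $z_j^2$ has coefficient at most $a+2a\gamma=a^2$. Hence $\|\mathsf P(T,U)\|\le a$. On the other hand,

$$T_{m1}=\sqrt2\,bc\,\gamma^{m-1}=(2a\gamma)^{1/2}\gamma^{m-1}\ge2\gamma^m.$$

*The second bound.* Let $k=\Phi(1)$. By Lemma 4, whose proof below is independent of this one, $k=1/\Gamma(a)$. Put

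$$b(z)=\frac{k-z}{1-kz},\qquad\psi=\Phi^{-1}\circ b.$$

The function $\psi$ maps the unit disc conformally onto $\Omega_a$. It extends analytically across the circle, because the boundary of the ellipse is an analytic curve. On the closed disc, $\psi$ vanishes only at $k$ and $1-\psi$ vanishes only at $0$, and both zeros are simple. Therefore

$$\frac{\psi(1-\psi)}{zb}=\chi^2$$

for a function $\chi$ that is analytic and nonzero on the closed disc. The left side is positive on $(0,k)$, so $\chi$, like $\psi$, has real Taylor coefficients.

Substituting the nilpotent matrix $S$ into Taylor series at zero, define

$$T=(\chi/\psi)(S),\qquad U=(zb\chi/\psi)(S).$$

These matrices are well defined because $\psi(0)=1$, and they have the form required in Lemma 3. Since $I+UT=\psi(S)^{-1}$, we obtain

$$\mathsf P(T,U)=\Psi(S),\qquad\Psi=\begin{pmatrix}\psi&zb\chi\\ \chi&1-\psi\end{pmatrix}.$$

The matrix $\Psi(S)$ acts on pairs of polynomials of degree less than $m$ by multiplication by $\Psi$, followed by truncation. By Parseval's identity, $\|\Psi(S)\|\le\max_{|z|=1}\|\Psi(z)\|$. On the circle $|zb|=1$ and $|\chi|^2=|\psi||1-\psi|$, so the squared Frobenius norm of $\Psi$ is

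$$|\psi|^2+|1-\psi|^2+2|\psi||1-\psi|=a^2.$$

This proves $\|\mathsf P(T,U)\|\le a$.

Next, $\omega=\psi/(b\chi)$ is analytic on the closed disc. On the circle, both $|\psi|$ and $|1-\psi|$ lie between $(a-1)/2$ and $(a+1)/2$, so

$$|\omega|^2=\frac{|\psi|}{|1-\psi|}\le\frac{a+1}{a-1}.$$

The same bound holds for $\|\omega(S)\|^2$, again by Parseval's identity. Since $\omega(S)T=b(S)^{-1}$, it suffices to show that $\|b(S)^{-1}\|=k^{-m}$. The matrix

$$I-b(S)b(S)'=(1-k^2)(I-kS)^{-1}(I-SS')(I-kS')^{-1}$$

has rank one, so $m-1$ singular values of $b(S)$ equal one. The remaining one is $\det b(S)=k^m$. ∎

**Proof of Lemma 4.** Let $\tau=\frac12\operatorname{arcosh}a$. Since $|\cos z|^2+|\sin z|^2=\cosh(2\operatorname{Im}z)$, the function $-\log|\Phi(\cos^2z)|$ is defined on the strip $|\operatorname{Im}z|\le\tau$ and vanishes on its boundary. It has period $\pi$. It is harmonic except for singularities $-2\log|z-z_j|$ at $z_j=(j+\frac12)\pi$, $j\in\mathbb Z$. The convergent series

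$$2\sum_{j\in\mathbb Z}\log\left|\coth\frac{\pi(z-z_j)}{4\tau}\right|$$

has the same properties. The maximum principle on the strip modulo $\pi$ shows that the two functions agree. Setting $z=0$ gives the result. ∎

**Proof of Theorem 4.** The lower bound is contained in Theorem 3. For the upper bound we may assume $N(s)<a$, by continuity of $\Gamma$. Let $v=s^{1/2}$, and keep the notation of the proof of Theorem 2. The function $P_sA^{-1}\Pi f$ lies in $\mathcal M$ and has the same image under $\Pi$ as $f$. It therefore equals $P_vf$, and so

$$N(v)\le a\|A^{-1}\|. \tag{A.6}$$

We first locate the spectrum of $A$. Choose $\phi$ with $Q(s)=I$. Then (A.2) is $Q(s^{1/2})Q(s^{3/2})$. The Gram matrix of $(s^{1/4}\phi,s^{3/4}\phi)$ is nonnegative definite, so $Q(s^{3/2})\ge Q(s^{1/2})^{-1}$. Hence the eigenvalues $\zeta_1,\ldots,\zeta_m$ of $A$ are real and at least one.

We next locate the numerical range, working with complex scalars. By (A.4), $P_s$ is an orthogonal direct sum of blocks equal to $0$ or $I$, and of two-dimensional blocks $f\mapsto\sigma\langle f,d\rangle e$. In such a plane, let $d^\perp$ and $e^\perp$ be real unit vectors perpendicular to $d$ and $e$. Then $(I-P_s)f=\pm\sigma\langle f,e^\perp\rangle d^\perp$, and the Cauchy-Schwarz inequality gives

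$$|\langle P_sf,f\rangle|+|\langle(I-P_s)f,f\rangle|=\sigma\big(|\langle f,d\rangle||\langle f,e\rangle|+|\langle f,d^\perp\rangle||\langle f,e^\perp\rangle|\big)\le\sigma\|f\|^2.$$

Summing over the blocks shows that $\langle P_sf,f\rangle\in\Omega_a$ for every unit vector $f$. Since $A$ is a compression of $P_s$, we have $W(A)\subset\Omega_a$.

Now define

$$B(\zeta)=\prod_{i=1}^m\frac{\Phi(\zeta_i)-\Phi(\zeta)}{1-\Phi(\zeta_i)\Phi(\zeta)},\qquad h(\zeta)=\frac{1-B(\zeta)/B(0)}{\zeta}.$$

We have $|B|\le1$, and $B(0)=\prod_i\Phi(\zeta_i)\ge\Phi(1)^m=\Gamma(a)^{-m}$. The function $h$ is analytic in $\Omega_a$ and continuous on its closure. The Cayley-Hamilton theorem gives $B(A)=0$, so $h(A)=A^{-1}$. On the boundary of the ellipse $|\zeta|\ge(a-1)/2$, and hence $|h|\le4\Gamma(a)^m/(a-1)$ throughout $\Omega_a$. The result follows from (6.1), (A.6) and $4(1+\sqrt2)<10$. ∎

**Proof of Theorem 5.** Suppose $N(s)\le a$.

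(i) Let $v=1-\lambda+\lambda s$. Over $h\in\mathcal M$, the function $P_vf$ minimizes $(1-\lambda)\|f-h\|^2+\lambda\|f-h\|_s^2$, while $P_sf$ minimizes the second term. Hence $\|f-P_vf\|\le\|f-P_sf\|$, and $N(v)\le N(s)$. This argument is valid for any nonzero proper closed subspace.

For the harmonic mean we use the duality between a weight and its inverse (see Forsgren & Sporre, 2001). For any weight $v$, the idempotent $I-P_v^*$ has range $\mathcal M^\perp$, kernel $v\mathcal M$ and norm $N(v)$. It is therefore the projection onto $\mathcal M^\perp$ with weight $1/v$. Applying the preceding argument to $\mathcal M^\perp$ and $1/s$ proves the claim.

(ii) If two weights satisfy $v=u(1+\eta)$, the normal equations give $P_u\{(1+\eta)(f-P_vf)\}=0$. Equivalently,

$$P_vf=P_u\{f+\eta(f-P_vf)\}. \tag{A.7}$$

By rescaling $s$ we may take $c=1$. Put $v=\min(s,1)$, $u=s/(1+s)$ and $\eta=\min(s,1/s)$. Then $v=u(1+\eta)$ and $\eta^2\le v\le1$, so

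$$\|\eta(f-P_vf)\|\le\|f-P_vf\|_v\le\|f\|_v\le\|f\|.$$

By (A.7) and (i), $N(v)\le2N(u)\le2a$.

(iii) Necessity follows from Theorem 3. Suppose that $g$ is not fractional. At each of $0$ and $\infty$, either $g(t)$ or $g(t)/t$ then has a finite positive limit. Thus for some

$$g_0(t)\in\{1,\ t,\ 1+t,\ t/(1+t)\},$$

the ratio $g/g_0$ has finite positive limits $h_0$ and $h_\infty$ at the two ends. By (i), $N(g_0(s))\le a$.

For $L>1$, let $h$ equal $h_0$ on $(0,1/L)$, $g/g_0$ on $[1/L,L]$, and $h_\infty$ on $(L,\infty)$. Choose $L$, depending only on $g$ and $a$, so that $|g/(hg_0)-1|\le1/(2a)$ everywhere. From now on write $h$ for $h(s)$, and put $v=g(s)$ and $u=v/h$. Applying (A.7) to the weights $u$ and $g_0(s)$ gives

$$\|P_uf\|\le a\|f\|+\tfrac12(\|f\|+\|P_uf\|),$$

so $N(u)\le2a+1$.

We have $u\le\frac32g_0(L)$ wherever $h\ne h_\infty$, and $u\ge\frac12g_0(1/L)$ wherever $h\ne h_0$. Hence there is a constant $K$, depending only on $g$ and $a$, such that

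$$K^{-1}\le h\le K,\qquad|h-h_\infty|\le Ku^{-1/2},\qquad|h-h_0|\le Ku^{1/2}.$$

Put $e=f-P_uf$ and $z=P_vf-P_uf\in\mathcal M$. The normal equations are $P_ue=0$ and $P_u\{h(e-z)\}=0$. They imply

$$K^{-1}\|z\|_u^2\le\langle hz,z\rangle_u=\langle(h-h_\infty)e,z\rangle_u\le K\|e\|\,\|z\|_u,$$

so $\|z\|_u\le K^2\|e\|$. They also imply $h_0z=P_u\{he-(h-h_0)z\}$, and therefore

$$h_0\|z\|\le N(u)(K\|e\|+K\|z\|_u)\le N(u)(K+K^3)\|e\|.$$

Finally, $\|e\|\le N(u)\|f\|$. We conclude that

$$N(v)\le(2a+1)+(2a+1)^2(K+K^3)/h_0,$$

which does not depend on $m$. ∎
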